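\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\makeatletter
\def\paragraph{\@startsection{paragraph}{4}\z@{.6\baselineskip}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Communication Complexity of GRPO]{The Communication Complexity of Group Relative Policy Optimization:\\ On-Policy Training without Shipping the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

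\begin{document}

\begin{abstract}
We ask how many bits a trainer must send to its inference server in order to do as well as on-policy Group Relative Policy Optimization (GRPO). Refreshing a model with $d$ parameters every $v$ steps costs order $dT/v$ bits over $T$ steps. We show that $O(\tau\log n)$ bits suffice for the whole run, where $\tau\le T$ is the normalized training time and $n$ is the number of groups. This holds in the usual step-size regime, for every policy family whose log-likelihoods have bounded gradient and a Hessian of bounded nuclear norm, and $d$ does not appear. The server samples from stale, noisy weights and generates one percent more groups. Even so, with high probability the trainer reproduces every on-policy iterate. With a budget of $N\ge n^2$ groups, and $\tau\gtrsim\log^2N$, the optimal cost is $\Theta(\tau/\log N)$ bits. The lower bound holds for every learning algorithm and every server. For arbitrary optimizers we bound the cost by the trace of the smallest ellipsoid containing the weight trajectory. Up to an additive term free of $d$, this is optimal for every trajectory among codes that do not look at the model.
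\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning with verifiable rewards runs on two machines: an inference server that generates responses, and a trainer that computes updates. GRPO \citep{shao} asks for responses from the current policy, so each update is followed by a transfer of weights from the trainer to the server.

\citet{mroueh} observed that the cost of this transfer is linear in the size of the model. They proposed an off-policy GRPO that refreshes the server only every $v$ steps, and supported it with a policy improvement bound. This divides the cost by $v$, but it also changes the training dynamics. Later systems exploit the observation that about $99\%$ of low-precision weights are unchanged by a step \citep{pulse,sparserl}. Both remedies keep sending a fraction of the model. They leave open how much communication on-policy performance requires.

We answer this question. Our starting point is that a server which is allowed to be off-policy need not hold a past checkpoint. It may hold weights that are far from the trainer's in Euclidean distance, provided the error is random. Such weights are cheap to describe, and the trainer can remove their effect by rejection sampling. Our results are the following.
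\begin{itemize}
\item On-policy GRPO can be reproduced, iterate by iterate, with $O(\tau\log n)$ bits in total, which is at most $O(\log n)$ bits per step (Theorem~\ref{thm:upper}). The server computes no gradients.
\item There are linear softmax problems on which on-policy GRPO reaches reward $0.98$, while any method that reads $N$ groups and sends $o(\tau/\log N)$ bits reaches at most $0.2$ (Theorem~\ref{thm:lower}). For $N\ge n^2$ this determines the communication complexity up to a constant (Corollary~\ref{cor:tight}).
\item Any on-policy learner, on any architecture that tolerates Gaussian weight noise of scale $\sigma$, can be reproduced with about $\cE/\sigma^2$ bits. Here $\cE$ is the least trace of an ellipsoid containing its trajectory (Theorem~\ref{thm:general}). No code that ignores the model does substantially better on any trajectory (Theorem~\ref{thm:code}).
\end{itemize}
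Section~\ref{sec:related} identifies the tools that we borrow. All proofs are in the appendices.

\section{On-Policy GRPO and the Cost of Serving}\label{sec:setup}

Prompts and responses range over finite sets. Prompts have law $\rho_{\mathcal X}$, and a verifier assigns rewards $r(x,y)\in\{0,1\}$. The value of a policy is $J(\pi)=\E_{x\sim\rho_{\mathcal X}}\E_{y\sim\pi(\cdot|x)}r(x,y)$. We train a family $\pi_\theta$, $\theta\in\R^d$, from a given $\theta_0$. A group $z=(x,y_1,\dots,y_G)$ of size $G\ge2$ has law
\[\Pi_\theta(z)=\rho_{\mathcal X}(x)\prod_{i=1}^G\pi_\theta(y_i|x).\]
Write $r_i=r(x,y_i)$, let $\bar r$ be the mean of the $r_i$, and fix $0<\varepsilon<1$. Step $k$ of on-policy GRPO draws $b$ independent groups $z_{k,1},\dots,z_{k,b}$ from $\Pi_{\theta_k}$ and sets
\begin{equation}\label{eq:grpo}
\theta_{k+1}=\theta_k+\frac\eta b\sum_{l=1}^b g(\theta_k,z_{k,l}),\qquad
g(\theta,z)=\frac1G\sum_{i=1}^G\frac{r_i-\bar r}{\sqrt{\bar r(1-\bar r)+\varepsilon}}\,\nabla\log\pi_\theta(y_i|x).
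\end{equation}
This is the on-policy configuration of \citet{mroueh} without the KL penalty. Clipping is inactive, because each batch is used once. A run of $T$ steps uses $n=bT$ groups.

\paragraph{Flat policy families} We call the family \emph{$\Lambda$-flat} if each $\log\pi_\theta(y|x)$ is $C^2$ in $\theta$ and, for all $\theta,x,y$,
\[\nor{\nabla\log\pi_\theta(y|x)}^2\le\Lambda,\qquad \nor{\nabla^2\log\pi_\theta(y|x)}_*\le\Lambda,\]
where $\nor\cdot_*$ is the nuclear norm. For example, take an autoregressive model with $H$ tokens and a linear softmax head on features of norm at most one. Each token has a score of norm at most $2$, and its Hessian is minus a covariance matrix of trace at most $1$. The model is therefore $4H^2$-flat in every dimension. Section~\ref{sec:general} treats other architectures and optimizers.

Our results on the update \eqref{eq:grpo} assume the usual step-size regime for nonconvex stochastic gradient methods \citep{ghadimi}:
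\begin{equation}\label{eq:regime}
\eta\Lambda\le\min\Big\{\frac1{2G},\sqrt{\frac bT}\Big\}.
\end{equation}
The \emph{training time} is $\tau=\eta\Lambda T$. It does not change when $\theta$ is rescaled, and \eqref{eq:regime} gives $\tau\le\min\{T,\sqrt n\}$.

\paragraph{Protocols} The trainer and the server both know the policy family, $\theta_0$ and $\rho_{\mathcal X}$, and they share a random string. Neither knows $r$ in advance. The trainer sends nonempty binary messages. At the start, and after each message, the server offers a new stream of groups. This stream may be any function of the messages so far and of randomness independent of $r$. The trainer reads the current stream in order, and learns the rewards of the responses it reads and of no others. At the end it outputs an arbitrary policy $\hat\pi$. A \emph{$(B,N)$-protocol} always sends at most $B$ bits and reads at most $N$ groups.

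Our protocols do more than match the reward. We say that a protocol \emph{$\delta$-reproduces} an on-policy run \emph{with $\bar B$ bits and $\bar N$ groups} if the two can be coupled so that their iterates $\theta_0,\dots,\theta_T$ coincide on an event $\mathcal A$ with
\[\PP(\mathcal A)\ge1-\delta,\qquad \E[\text{bits sent}\cdot\mathbf 1_{\mathcal A}]\le\bar B,\qquad \E[\text{groups read}\cdot\mathbf 1_{\mathcal A}]\le\bar N.\]
Throughout, $c$ and $C$ are positive universal constants, and $c_G$ and $C_G$ depend only on $G$.

\section{The Communication Complexity of GRPO}

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Reproducing \textbf{On-Policy GRPO}]\label{thm:upper}
Let the family be $\Lambda$-flat and assume \eqref{eq:regime}. For all $\kappa>0$ and $\delta\in(0,1)$, there are $\sigma$ and $R$ such that, for every verifier, Algorithm~\ref{alg:main} $\delta$-reproduces on-policy GRPO with
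\[\boxed{\ \bar B=C_G\,(\tau+\kappa^{-2})\,\frac{\kappa+\log(n/\delta)}{\kappa^2}\ \text{ bits}\qquad\text{and}\qquad \bar N=e^\kappa n\ \text{ groups.}\ }\]
\end{theorem}

The converse places no restriction on the learning algorithm, the server or the amount of computation. It asks only for a good final reward.

\begin{theorem}[Lower Bound for \textbf{Every Protocol}]\label{thm:lower}
Let $\eta,\Lambda,T,b,G$ satisfy \eqref{eq:regime}, and suppose that $C\log^2(GN)\le\tau\le N$. There are a $\Lambda$-flat linear softmax family, a prompt distribution and a finite set of verifiers with the following properties. For each of these verifiers, on-policy GRPO has $\E J(\pi_{\theta_T})\ge0.98$. Every $(B,N)$-protocol with
\[\boxed{\ B\le\frac{c\,\tau}{\log(GN)}\ }\]
has $\E J(\hat\pi)\le0.2$ for at least one of them.
\end{theorem}

Fix $\eta,\Lambda,T,b,G,\varepsilon$. Let $B^\star(N)$ be the least $B$ with the following property. For every $\Lambda$-flat family in any dimension, every $\theta_0$ and every $\rho_{\mathcal X}$, some $(B,N)$-protocol achieves $\E J(\hat\pi)\ge\E J(\pi_{\theta_T})-0.1$ for all verifiers.

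\begin{corollary}[Bits versus Rollouts]\label{cor:tight}
If \eqref{eq:regime} holds, $N\ge n^2$ and $\tau\ge C\log^2(GN)$, then
\[\boxed{\ c_G\,\frac{\tau}{\log N}\le B^\star(N)\le C_G\,\frac{\tau}{\log N}.\ }\]
\end{corollary}

\paragraph{Interpreting the bounds} Take $e^\kappa=1.01$, $\delta=1/n$ and $\tau\ge1$ in Theorem~\ref{thm:upper}. One percent more rollouts then brings the traffic of the entire run down to $O(\tau\log n)$ bits. The number of parameters and the number of prompts do not appear, and the batch size enters only through the logarithm. Table~\ref{tab:compare} compares this with existing methods.

One could also avoid a dependence on $d$ by sending every reward and letting the server repeat the training. That costs $nG$ bits and turns the server into a second trainer. Our bound is at most $O(\sqrt n\log n)$, and our server only forms linear combinations of shared Gaussian vectors and then samples. Corollary~\ref{cor:tight} shows that further savings are expensive: to divide the traffic by a large factor $s$, one must raise the rollout budget to a power of order $s$.

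\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method & Served weights & Total bits & Iterates\\\hline
On-policy GRPO & current & order $dT$ & on-policy\\\hline
\citet{mroueh} & stale & order $dT/v$ & altered\\\hline
Algorithm~\ref{alg:main} & stale and noisy & $O(\tau\log n)$ & on-policy with prob.\ $1-1/n$\\\hline
\end{tabular}
\medskip
\caption{Ways of keeping the inference server up to date.}\label{tab:compare}
\end{table}

\subsection{From Weight Trajectories to Bits}\label{sec:general}

Theorem~\ref{thm:upper} is a case of a result about any \emph{on-policy learner}. By this we mean any rule that receives $b$ independent groups from $\Pi_{\theta_k}$ with their rewards, and computes $\theta_{k+1}$ from everything it has received so far. This covers Adam, KL penalties, reference swaps, zero-variance masking and several clipped updates per batch.

\paragraph{A code for trajectories} For $u_1,\dots,u_K\in\R^d$, define
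\[\cE(u_1,\dots,u_K)=\min\{\tr P:\ P\succeq0,\ \ u_ju_j^\top\preceq P\text{ for all }j\}.\]
This is the least sum of squared semi-axes of a centered ellipsoid that contains all the points. All codes below may use shared randomness and have prefix-free messages.

\begin{theorem}[An Instance-Optimal Code]\label{thm:code}
Let $\sigma>0$.
\begin{enumerate}
\item[(a)] There is a code with the following property for every fixed sequence $u_1,u_2,\dots$ in $\R^d$. Its $j$th message is computed from $u_1,\dots,u_j$. On receiving it, the decoder outputs $\hat u_j\sim\cN(u_j,s_j^2I)$ for some $s_j\le\sigma$. For every $K$, the expected total length of the first $K$ messages is at most
\[\boxed{\ C\Big(\frac{\cE(u_1,\dots,u_K)}{\sigma^2}+K^2\log(K+1)\Big).\ }\]
\item[(b)] Fix $u_1,\dots,u_K\in\R^d$ with $d\ge\max\{4K,\max_j\nor{u_j}^2/\sigma^2\}$. Take any code, online or not. Suppose that for every orthogonal matrix $O$, its outputs on the input $(Ou_1,\dots,Ou_K)$ satisfy $\E\ip w{\hat u_j-Ou_j}^2\le\sigma^2$ for all $j$ and all unit vectors $w$. Then for some $O$ its expected length is at least
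\[\boxed{\ \frac{\cE(u_1,\dots,u_K)}{100\,\sigma^2}-K.\ }\]
\end{enumerate}
\end{theorem}

The condition in (b) says that the code keeps the logits of every linear model with unit features accurate to within $\sigma$, in root mean square. The code in (a) satisfies it. The next lemma gives two ways to estimate $\cE$.

\begin{lemma}\label{lem:geometry}
Let $u_0=0$ and $\Delta_j=u_j-u_{j-1}$. Then $\cE(u_1,\dots,u_K)\le(\sum_j\nor{\Delta_j})^2$. If $K$ is fixed and the increments are random with $\E\ip{\Delta_i}{\Delta_j}=0$ for $i\ne j$, then $\E\,\cE(u_1,\dots,u_K)\le(1+\log_2K)^2\,\E\nor{u_K}^2$.
\end{lemma}

Thus, apart from the additive term, serving every point of a straight trajectory costs the same as serving its endpoint once. For a random walk it costs at most a squared logarithm more. The cost is set by the shape of the trajectory and depends little on the refresh rate.

\paragraph{From noisy weights to on-policy samples} We call the family \emph{$(\sigma,R,\kappa,\zeta)$-tolerant} if, whenever $\nor{\theta-a}\le R$ and $0\le s\le\sigma$,
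\begin{equation}\label{eq:tolerant}
\PP\big(\Pi_\theta(z)>e^\kappa\,\Pi_{a+s\xi}(z)\big)\le\zeta,\qquad z\sim\Pi_\theta\text{ and }\xi\sim\cN(0,I)\text{ independent}.
\end{equation}
This condition involves no derivatives. At a given $\theta$ it can be tested with forward passes.

Algorithm~\ref{alg:main} keeps an \emph{anchor} $a$, which is the last iterate that was encoded. It refreshes the anchor when the trainer has moved farther than $R$ from it. The radius $R$ takes the place of the period $v$ of \citet{mroueh}.

\begin{algorithm}[ht]
\small
\caption{On-policy training with a stale, noisy server}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input} an on-policy learner; initial weights $\theta_0$; parameters $\sigma,R,\kappa$
\State Anchor $a\gets\theta_0$; server weights $\omega\gets\theta_0$
\For{$k=0,\dots,T-1$}
\If{$\nor{\theta_k-a}>R$}
\State $a\gets\theta_k$; send $u=a-\theta_0$ as the next point of the code of Theorem~\ref{thm:code}(a)
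\State The server decodes $\hat u$ and sets $\omega\gets\theta_0+\hat u$ \Comment{the trainer also knows $\omega$}
\EndIf
\While{fewer than $b$ groups have been accepted at this step}
\State Read a fresh group $z\sim\Pi_\omega$; accept it with probability $\min\{1,e^{-\kappa}\Pi_{\theta_k}(z)/\Pi_\omega(z)\}$
\EndWhile
\State Pass the accepted groups and their rewards to the learner, which returns $\theta_{k+1}$
\EndFor
\State \textbf{Output} $\pi_{\theta_T}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reproducing \textbf{Any On-Policy Learner}]\label{thm:general}
Let the family be $(\sigma,R,\kappa,\delta/n)$-tolerant, with $\sigma,\kappa>0$ and $R\ge0$. Let $a_1,\dots,a_K$ be the anchors that the refresh rule selects along the on-policy run. Then Algorithm~\ref{alg:main} $\delta$-reproduces that run with $e^\kappa n$ groups and
\[\boxed{\ C\,\E\Big[\frac{\cE(a_1-\theta_0,\dots,a_K-\theta_0)}{\sigma^2}+K^2\log(K+1)\Big]\ \text{ bits.}\ }\]
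\end{theorem}

The two parts of the algorithm support each other. Rejection sampling makes the iterates independent of the coding noise, up to the failure event. That independence keeps the server's error Gaussian given the iterates, which is what the rejection step needs. As a result, coding errors do not accumulate through training, however unstable the learner may be.

\paragraph{Back to GRPO} Flat families are tolerant with $\sigma$ and $R$ independent of $d$ (Lemma~\ref{lem:tolerant}). Moreover, the mean GRPO update is the gradient of a potential with values in $[0,4]$, even when some prompts have nearly zero reward variance. It follows that the anchors travel a distance of order $\sqrt{\eta T}$ (Lemma~\ref{lem:path}). Lemma~\ref{lem:geometry} then yields Theorem~\ref{thm:upper}.

\paragraph{Deep networks} Flatness can be replaced by a spectral condition, at a cost linear in the width $m$. A single layer of that width already has $m^2$ parameters.

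\begin{corollary}\label{cor:deep}
Let $\theta$ consist of $D$ matrices $W_1,\dots,W_D$, each with at most $m$ rows and $m$ columns. Suppose that each $\log\pi_\theta(y|x)$ is $\sqrt\Lambda$-Lipschitz for the norm $\max_l\nor{W_l}_{\rm op}$, and is $C^2$ with Hessian of operator norm at most $\Lambda$. Under \eqref{eq:regime}, the conclusion of Theorem~\ref{thm:upper} holds with
\[\bar B=C_G\,(\tau+\kappa^{-2})\,\frac{m+\log(Dn/\delta)}{\kappa^2}.\]
\end{corollary}

\section{Related Work}\label{sec:related}

\paragraph{Off-policy GRPO and weight synchronization} After \citet{mroueh}, \citet{tian} trained with only a few rollout stages, and \citet{song} studied how staleness and the learning rate together lead to collapse. Sparse weight deltas \citep{pulse,sparserl} reconstruct the served weights exactly, with a measured saving of about a factor of $100$. \citet{hilo} compress the synchronization of low-rank adapters. Theoretical work on limited adaptivity counts deployments or batches rather than bits \citep{huang,johnson}. We know of no earlier matching bounds on the number of bits needed to attain on-policy performance.

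\paragraph{Rejection sampling and the GRPO objective} \citet{sis} use a token-level rejection test to treat some stale tokens as on-policy. The truncated rejection rule in Algorithm~\ref{alg:main} is standard; see \citet{block}. The fact that finite-group GRPO ascends a monotone transform of the success probability is due to \citet{davis}. We rederive it with the bounds that we need. Our lower bound uses the familiar difficulty of finding a rare correct response from outcome rewards; see for instance \citet{mousavi}. In our construction the trainer can learn where to look, and the difficulty lies in telling the server.

\paragraph{Coding noisy weights} The idea that noisy weights have short descriptions goes back to \citet{hinton}. Channel simulation \citep{harsha,li} sends a sample at a cost close to a relative entropy. It has been applied to model compression \citep{havasi} and to federated learning \citep{isik}. Lemma~\ref{lem:channel} is a special case of these known results, and we include an elementary proof. Shared Gaussian directions also give rates governed by the trace of the Hessian in zeroth-order and distributed optimization \citep{malladi,yue}. In those training methods the noise enters the updates and changes the optimizer. Here it affects only the proposal distribution.

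\paragraph{Ellipsoids and factorization} Up to centering, $\sqrt{\cE}$ is the quantity $\Gamma_2$ of \citet{nt}, who showed that it governs unbiased private mean estimation. Lemma~\ref{lem:ellipsoid} is a form of the online average factorization problem treated by \citet{ntu}, and we claim no novelty for it. Our proof uses the matrix square root potential of AdaGrad \citep{duchi}. The second bound in Lemma~\ref{lem:geometry} is the binary tree argument of \citet{dwork}. Theorem~\ref{thm:code} shows that the same geometry determines a communication cost.

\section{Conclusion and Discussion}

For flat policy families, the traffic that GRPO needs is governed by the training time and not by the number of parameters. A stale, noisy server lets the trainer follow the on-policy run itself with $O(\tau\log n)$ bits. With a budget of $N\ge n^2$ groups, the optimal cost is $\Theta(\tau/\log N)$.

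For practice, the results suggest two measurements: (1) the scale $\sigma$ of weight noise that a model tolerates, and (2) the ellipsoid size $\cE$ of its training trajectory, which depends only on the Gram matrix of the checkpoints. The ratio $\cE/\sigma^2$ then indicates how much traffic a run needs.

\appendix

\section{Limitations}

The work is theoretical, and we report no experiments. We assume exact arithmetic and shared randomness. We count only the traffic from the trainer to the server, since rollouts travel the other way in every method. As described, the code stores a few vectors per message on each side.

The bounds match for $N\ge n^2$. When $N$ is a constant multiple of $n$, a gap of order $\log^2n$ remains. We have not optimized the dependence on $G$. We do not claim that transformers are flat with a constant independent of their width. Theorem~\ref{thm:general} and Corollary~\ref{cor:deep} are the statements meant for them, and there $\cE/\sigma^2$ may grow with the model.

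The lower bound assumes that only the trainer sees rewards. Some assumption of this kind is necessary, because an unrestricted server with access to the verifier could train by itself. The upper bounds hold wherever the verifier runs.

\section{The Trajectory Code}

We use two standard facts \citep{ds}. First, if $f$ is $L$-Lipschitz and $\xi\sim\cN(0,I)$, then $\PP(f(\xi)-\E f(\xi)>t)\le e^{-t^2/(2L^2)}$ for $t\ge0$. Second, the extreme singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ satisfy
\begin{equation}\label{eq:gordon}
\sqrt p-\sqrt q\le\E s_{\min}\le\E s_{\max}\le\sqrt p+\sqrt q.
\end{equation}
A positive integer $i$ is sent in Elias's prefix-free code, which uses at most $2\log_2i+1$ bits.

\subsection{Two lemmas}

\begin{lemma}[Sending a Gaussian sample]\label{lem:channel}
There is a code that, on any input $\mu\in\R^d$, gives the decoder a sample of $\cN(\mu,I)$ and has expected length at most $C(1+\nor\mu^2)$.
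\end{lemma}

\begin{proof}
First suppose that $\mu=mw$, with $\nor w=1$ and $0\le m\le1$. Let $\xi_1,\xi_2,\dots$ be shared independent standard Gaussian vectors. The encoder sends an index $\iota$, and the decoder outputs $\xi_\iota$. If $m=0$, take $\iota=1$.

If $m>0$, the encoder privately draws $t\sim\cN(m,1)$ and an independent $X\sim\mathrm{Exp}(1)$, and sets $U=t-X/m$. With $\varphi$ the standard normal density, the pair $(t,U)$ has density
\[\varphi(t)e^{mt-m^2/2}\cdot me^{-m(t-U)}\mathbf 1_{t\ge U}=\varphi(t)\mathbf 1_{t\ge U}\cdot me^{mU-m^2/2}.\]
So, given $U$, the variable $t$ is a standard normal conditioned to be at least $U$. Let $\iota$ be the first index with $\ip{\xi_\iota}w\ge U$. Then $\ip{\xi_\iota}w$ has the law of $t$, and the component of $\xi_\iota$ orthogonal to $w$ is an independent standard Gaussian. Hence $\xi_\iota\sim\cN(\mu,I)$.

Let $\Psi$ be the standard normal tail function. Given $U$, the index $\iota$ is geometric with mean $1/\Psi(U)$. By Jensen's inequality and $U\le t$,
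\[\E\log\iota\le\E\log\frac1{\Psi(t)}\le\int\varphi(s)\log\frac1{\Psi(1+s)}\,ds\le C.\]

For general $\mu$, send $q=\max\{1,\lceil\nor\mu^2\rceil\}$, followed by $q$ independent samples of $\cN(\mu/\sqrt q,I)$. Their sum divided by $\sqrt q$ has law $\cN(\mu,I)$.
\end{proof}

\begin{lemma}[Online ellipsoids]\label{lem:ellipsoid}
Given $u_1,u_2,\dots$, one can compute from $u_1,\dots,u_j$ a vector $\nu_j$ and numbers $c_{j1},\dots,c_{jj}$ so that, for all $j$ and $K$, with $\cE=\cE(u_1,\dots,u_K)$,
\[u_j=\sum_{i\le j}c_{ji}\nu_i,\qquad\sum_{i\le j}c_{ji}^2\le1,\qquad\sum_{i\le K}\nor{\nu_i}^2\le2\cE.\]
Moreover, some probability vector $(p_1,\dots,p_K)$ satisfies $\tr\big[(\sum_jp_ju_ju_j^\top)^{1/2}\big]\ge\sqrt{\cE/2}$.
\end{lemma}

\begin{proof}
\emph{Growing the ellipsoid.} Let $S_0=0$ and $S_j(\lambda)=S_{j-1}+\lambda u_ju_j^\top$. Let $\lambda_j$ be the least $\lambda\ge0$ with $u_ju_j^\top\preceq S_j(\lambda)^{1/2}$. It exists because the matrix square root is continuous and operator monotone, and $\lambda=\nor{u_j}^2$ qualifies. Put $S_j=S_j(\lambda_j)$ and $P_j=S_j^{1/2}$. Then $P_{j-1}\preceq P_j$ and $u_ju_j^\top\preceq P_j$.

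For $0<\lambda<\lambda_j$, the matrices $S_j(\lambda)$ have a common range, which contains $u_j$. On that range, the minimality of $\lambda_j$ gives
\[\frac d{d\lambda}\tr\big[S_j(\lambda)^{1/2}\big]=\frac12u_j^\top S_j(\lambda)^{-1/2}u_j>\frac12.\]
Integrating and summing over $j$, we get
\begin{equation}\label{eq:dual}
\textstyle\sum_{j\le K}\lambda_j\le2\tr P_K.
\end{equation}
Now let $P\succ0$ satisfy $u_ju_j^\top\preceq P$ for all $j\le K$, so that $u_j^\top P^{-1}u_j\le1$. By Cauchy--Schwarz,
\[(\tr P_K)^2\le\tr P\cdot\tr(P^{-1}S_K)\le\tr P\cdot\textstyle\sum_j\lambda_j\le2\tr P\cdot\tr P_K.\]
The infimum of $\tr P$ over such $P$ is $\cE$. Therefore $\cE\le\tr P_K\le2\cE$.

The last claim of the lemma is trivial if $\cE=0$. Otherwise take $p_j=\lambda_j/\sum_i\lambda_i$. By \eqref{eq:dual}, the trace in question equals $\tr P_K/(\sum_i\lambda_i)^{1/2}\ge(\tr P_K/2)^{1/2}\ge\sqrt{\cE/2}$.

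\emph{One new vector per point.} We maintain the invariant $Q_j:=\sum_{i\le j}\nu_i\nu_i^\top\preceq P_j$, which gives the bound on $\sum_i\nor{\nu_i}^2$. Since $u_ju_j^\top\preceq P_j$, the vector $w=P_j^+u_j$ satisfies $P_jw=u_j$ and $w^\top P_jw\le1$. Let $F=P_j-Q_{j-1}\succeq0$, and set
\[c_{ji}=\ip{\nu_i}w\ \ (i<j),\qquad c_{jj}=(w^\top Fw)^{1/2},\qquad\nu_j=Fw/c_{jj}.\]
If $c_{jj}=0$, then $Fw=0$ and we take $\nu_j=0$. In both cases $\sum_ic_{ji}\nu_i=Q_{j-1}w+Fw=u_j$ and $\sum_ic_{ji}^2=w^\top P_jw\le1$. Cauchy--Schwarz gives $\nu_j\nu_j^\top\preceq F$, so $Q_j\preceq P_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:code}(a)}

Let $s=\sigma/\sqrt2$, and keep the notation of Lemma~\ref{lem:ellipsoid}. Put $m_j=\max\{1,\lceil\sqrt{j\tr Q_j}/s\rceil\}$. Round each $c_{ji}$ toward zero to a multiple $\hat c_{ji}$ of $1/m_j$. The residual $e_j=u_j-\sum_i\hat c_{ji}\nu_i$ satisfies $\nor{e_j}\le\sqrt{j\tr Q_j}/m_j\le s$.

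Message $j$ contains $m_j$, the $j$ integers $m_j\hat c_{ji}$, and two uses of Lemma~\ref{lem:channel} with fresh randomness, on the inputs $\nu_j/s$ and $e_j/s$. The decoder thereby obtains $\nu_j+s\xi_j$ and $e_j+s\xi_j'$, where all the $\xi_j$ and $\xi_j'$ are independent standard Gaussians. It outputs
\[\hat u_j=\sum_{i\le j}\hat c_{ji}(\nu_i+s\xi_i)+e_j+s\xi_j'\ \sim\ \cN\Big(u_j,\ s^2\big(1+\textstyle\sum_i\hat c_{ji}^2\big)I\Big).\]
The variance is at most $2s^2=\sigma^2$.

Let $X=\cE/\sigma^2$. The uses of Lemma~\ref{lem:channel} cost at most $C(K+X)$ bits in expectation. The integers cost at most $CK^2\log(2+KX)$ bits. Since $2+KX\le2K^3(1+X/K^2)$, this is at most $C(K^2\log(K+1)+X)$.\qed

\subsection{Proof of Theorem~\ref{thm:code}(b)}

Choose $t_1,\dots,t_K\in\R^K$ with the same Gram matrix as the $u_j$. The admissible inputs are then the sequences $(Ut_j)_j$, where $U\in\R^{d\times K}$ has orthonormal columns. Take $p$ from Lemma~\ref{lem:ellipsoid}. The matrix with columns $\sqrt{p_j}\,t_j$ has nuclear norm at least $\sqrt{\cE/2}$. Hence some orthonormal basis $o_1,\dots,o_K$ of $\R^K$ satisfies $\sum_j\sqrt{p_j}\ip{o_j}{t_j}\ge\sqrt{\cE/2}$.

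Let $W$ be a standard Gaussian $d\times K$ matrix, with polar decomposition $W=UZ$, where $Z=(W^\top W)^{1/2}$. By rotation invariance, $U$ and $Z$ are independent and $\E Z=\mu I$ for some number $\mu$. By \eqref{eq:gordon}, $\mu\ge\sqrt d-\sqrt K\ge\sqrt d/2$.

Run the code on $(Ut_j)_j$, and let $B$ be its expected length, averaged also over $U$. Put $Y=\sum_j\sqrt{p_j}\,\hat u_jo_j^\top$. The accuracy condition with $w=Uo_j$ gives
\[\E\ip UY=\sum_j\sqrt{p_j}\,\E\ip{Uo_j}{\hat u_j}\ge\sqrt{\cE/2}-\sigma\sqrt K.\]
Since $Z$ is independent of $(U,Y)$, we have $\E\ip WY=\mu\,\E\ip UY$. Summing the accuracy condition over a basis of $\R^d$ gives
\[\E\nor Y_F^2=\sum_jp_j\E\nor{\hat u_j}^2\le\big(\max_j\nor{u_j}+\sigma\sqrt d\big)^2\le4\sigma^2d.\]

The matrix $Y$ is a function of a prefix-free message and of randomness independent of $W$. So the mutual information satisfies $I(W;Y)\le B\log2$. Under the product of the laws of $W$ and $Y$, the variable $\exp(\lambda\ip WY-\lambda^2\nor Y_F^2/2)$ has mean one for every $\lambda$. The Donsker--Varadhan inequality $\E_Pf\le\mathsf{KL}(P\|Q)+\log\E_Qe^f$ therefore gives
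\[\lambda\,\E\ip WY-\frac{\lambda^2}2\,\E\nor Y_F^2\le B\log2.\]
Optimize over $\lambda\ge0$, and use $(\alpha-\beta)_+^2\ge\alpha^2/2-\beta^2$ for $\alpha,\beta\ge0$:
\[B\ge\frac{\big(\sqrt{\cE/2}-\sigma\sqrt K\big)_+^2}{32\,\sigma^2\log2}\ge\frac{\cE}{100\,\sigma^2}-K.\]
Some $U$ attains at least the average length.\qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

Let $L=\sum_j\nor{\Delta_j}$ and $P=L\sum_{\Delta_j\ne0}\Delta_j\Delta_j^\top/\nor{\Delta_j}$. By Cauchy--Schwarz, $\ip w{u_j}^2\le w^\top Pw$ for all $w$ and $j$. Since $\tr P=L^2$, the first bound follows.

For the second, let $h=1+\lfloor\log_2K\rfloor$. Each set $\{1,\dots,j\}$ is a disjoint union of at most $h$ dyadic intervals $I\subseteq\{1,\dots,K\}$. With $\Delta_I=\sum_{i\in I}\Delta_i$, the matrix $P=h\sum_I\Delta_I\Delta_I^\top$ is therefore feasible. The intervals come in $h$ lengths. Those of one length are disjoint, so together they contribute at most $\E\nor{u_K}^2$ to $\sum_I\E\nor{\Delta_I}^2$.\qed

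\section{Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:general}}

Call one pass through the inner loop of Algorithm~\ref{alg:main} a \emph{trial}. A trial returns the group $z$ with probability $\min\{\Pi_\omega(z),e^{-\kappa}\Pi_{\theta_k}(z)\}$, and otherwise it returns ``reject''.

Define an \emph{ideal} process that is identical, except that a trial returns $z$ with probability $e^{-\kappa}\Pi_{\theta_k}(z)$. In the ideal process, each accepted group has law $\Pi_{\theta_k}$ and takes a geometric number of trials with mean $e^\kappa$, whatever the value of $\omega$. Its iterates thus form an on-policy run that is independent of the randomness of the code. This has three consequences for the ideal process.
\begin{enumerate}
\item The expected number of trials is $e^\kappa n$.
\item Given the iterates, the code receives a fixed sequence. By Theorem~\ref{thm:code}(a), the expected number of bits obeys the stated bound.
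\item Given the iterates, the server's weights at step $k$ satisfy $\omega_k\sim\cN(a,s^2I)$, where $\nor{\theta_k-a}\le R$ and $s\le\sigma$. (Before the first message, $s=0$.)
\end{enumerate}

From a common state $(\theta,\omega)$, the outcomes of a real trial and an ideal trial are at total variation distance $e^{-\kappa}t(\theta,\omega)$, where
\[t(\theta,\omega)=\sum_z\big(\Pi_\theta(z)-e^\kappa\Pi_\omega(z)\big)_+\le\PP_{z\sim\Pi_\theta}\big(\Pi_\theta(z)>e^\kappa\Pi_\omega(z)\big).\]
Give both processes the same randomness for the code and for the learner. Couple their trials maximally until the first disagreement, and let $\mathcal A$ be the event that there is none. Summing over trials, with expectations taken in the ideal process, we obtain
\[\PP(\mathcal A^c)\le\E\sum_{\text{trials}}e^{-\kappa}t(\theta,\omega)=b\sum_{k=0}^{T-1}\E\,t(\theta_k,\omega_k)\le n\cdot\frac\delta n.\]
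The last step uses the third consequence and \eqref{eq:tolerant}. On $\mathcal A$ the two processes have the same iterates, messages and number of trials. The first two consequences now finish the proof.\qed

\subsection{Tolerance}

\begin{lemma}\label{lem:tolerant}
Let $\kappa>0$, $\zeta\in(0,1)$ and $R=\kappa/(3G\sqrt\Lambda)$. The family is $(\sigma,R,\kappa,\zeta)$-tolerant in each of the following cases:
\begin{enumerate}
\item[(a)] it is $\Lambda$-flat, and $\sigma=R/\sqrt{2(\kappa+\log(1/\zeta))}$;
\item[(b)] it is as in Corollary~\ref{cor:deep}, and $\sigma=R/\big(2\sqrt m+\sqrt{2\log(D/\zeta)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a group $z$, and let $f(\theta)=\sum_i\log\pi_\theta(y_i|x)$. It suffices to show that $f(\theta)-f(a+s\xi)\le\kappa$ with probability at least $1-\zeta$.

(a) The function $f$ is $G\sqrt\Lambda$-Lipschitz, so $f(\theta)-f(a)\le\kappa/3$. Since $|\tr\nabla^2f|\le G\Lambda$, the heat equation gives
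\[f(a)-\E f(a+s\xi)=-\frac12\int_0^{s^2}\E\tr\nabla^2f(a+\sqrt t\,\xi)\,dt\le\frac{G\Lambda\sigma^2}2\le\frac\kappa3.\]
Finally, by Gaussian concentration, $\E f(a+s\xi)-f(a+s\xi)$ exceeds $\kappa/3=G\sqrt\Lambda\,R$ with probability at most $e^{-R^2/(2\sigma^2)}\le\zeta$.

(b) Apply \eqref{eq:gordon}, concentration and a union bound. With probability at least $1-\zeta$, all $D$ blocks of $s\xi$ have operator norm at most $R$. The same is true of the blocks of $\theta-a$. Then $f(\theta)-f(a+s\xi)\le2G\sqrt\Lambda\,R\le\kappa$.
\end{proof}

\subsection{The length of a GRPO trajectory}

In this subsection we assume only that $\nor{\nabla\log\pi_\theta}^2\le\Lambda$ and $\nor{\nabla^2\log\pi_\theta}_{\rm op}\le\Lambda$. This holds both in Theorem~\ref{thm:upper} and in Corollary~\ref{cor:deep}. Let $p_x(\theta)$ be the success probability on the prompt $x$.

\begin{lemma}[The GRPO potential]\label{lem:potential}
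We have $\nor{g}^2\le\Lambda$. Moreover, $\E_{z\sim\Pi_\theta}\,g(\theta,z)=\nabla\Phi(\theta)$, where $\Phi(\theta)=\E_xh(p_x(\theta))$ for a polynomial $h$ with $0\le h\le4$ and $h'\ge0.4$ on $[0,1]$. The gradient $\nabla\Phi$ is $2G\Lambda$-Lipschitz.
\end{lemma}

\begin{proof}
The advantages in \eqref{eq:grpo} have mean square at most one over the group, so $\nor g^2\le\Lambda$.

Fix $x$ and write $p=p_x(\theta)$. All responses have positive probability. So if $p\in\{0,1\}$, the reward is constant on $x$, and both $g$ and $\nabla p$ vanish. Otherwise, the mean score of a correct response is $\nabla p/p$, and that of a wrong response is $-\nabla p/(1-p)$. Conditioning on the rewards gives $\E[g\mid x]=h'(p)\nabla p$, where we define $h$ by $h(0)=0$ and
\[h'(p)=\frac1{p(1-p)}\,\E\frac{\bar r(1-\bar r)}{\sqrt{\bar r(1-\bar r)+\varepsilon}},\qquad G\bar r\sim\mathrm{Bin}(G,p).\]
The expectation is a polynomial in $p$ that vanishes at $0$ and $1$, so $h$ is a polynomial. We have $\E\,\bar r(1-\bar r)=(1-1/G)p(1-p)$. This gives $h'\ge\frac12(5/4)^{-1/2}>0.4$. By Jensen's inequality it also gives $h'(p)\le(p(1-p))^{-1/2}$, whose integral over $[0,1]$ is less than $4$.

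Differentiating $\nabla\Phi=\sum_z\Pi_\theta(z)g(\theta,z)$ gives $\nabla^2\Phi=\E[\nabla g+g\,(\nabla\log\Pi_\theta)^\top]$. Its operator norm is at most $\Lambda+G\Lambda$.
\end{proof}

Write the update as $\theta_{k+1}=\theta_k+\eta\nabla\Phi(\theta_k)+\eta e_k$. Given the past, $e_k$ is the average of $b$ independent centered vectors, each with norm at most $2\sqrt\Lambda$ and second moment at most $\Lambda$. At most $3b^2$ terms survive in the expansion of its fourth moment. Hence, conditionally on the past,
\begin{equation}\label{eq:noise}
\E e_k=0,\qquad\E\nor{e_k}^2\le\Lambda/b,\qquad\E\nor{e_k}^4\le48\Lambda^2/b^2.
\end{equation}

\begin{lemma}\label{lem:path}
Assume \eqref{eq:regime}, and let $R>0$. Let $a_0=\theta_0,a_1,\dots,a_K$ be the anchors along on-policy GRPO, and let $L=\sum_j\nor{a_j-a_{j-1}}$. Then
\[\Lambda\,\E L^2\le C\Big(G\tau+1+\frac1{\Lambda R^2}\Big).\]
\end{lemma}

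\begin{proof}
By the smoothness of $\Phi$, \eqref{eq:noise} and $2G\Lambda\eta\le1$,
\[\E\Phi(\theta_{k+1})-\E\Phi(\theta_k)\ge\frac\eta2\,\E\nor{\nabla\Phi(\theta_k)}^2-\frac{G\eta^2\Lambda^2}b.\]
Sum over $k$, using $0\le\Phi\le4$ and $\eta^2\Lambda^2T\le b$. This gives $\eta\sum_k\E\nor{\nabla\Phi(\theta_k)}^2\le8+2G$. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\E\Big(\eta\sum_k\nor{\nabla\Phi(\theta_k)}\Big)^2\le(8+2G)\,\eta T.
\end{equation}

Let $V(w)=\sqrt{R^2+\nor w^2}-R$. This function is nonnegative and $1$-Lipschitz, and $\nabla^2V\preceq I/R$. Also $V(w)\ge(\sqrt2-1)\nor w$ when $\nor w\ge R$. Let $w_k$ be $\theta_k$ minus the anchor used at step $k$, and let $w_k'=w_k+\theta_{k+1}-\theta_k$. Then
\[V(w_k')-V(w_k)\le\eta\nor{\nabla\Phi(\theta_k)}+\eta\ip{\nabla V(w_k)}{e_k}+\frac{\eta^2\nor{e_k}^2}{2R}.\]
If step $k+1$ keeps the anchor, then $w_{k+1}=w_k'$. Otherwise $w_{k+1}=0$, and the anchor jumps by $w_k'$, where $\nor{w_k'}>R$. Summing over $k\le T-2$, with $w_0=0$, we get
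\[(\sqrt2-1)L\le\eta\sum_k\nor{\nabla\Phi(\theta_k)}+\eta\sum_k\ip{\nabla V(w_k)}{e_k}+\frac{\eta^2}{2R}\sum_k\nor{e_k}^2.\]
The first term is bounded in \eqref{eq:drift}. The second is a martingale with second moment at most $\eta^2T\Lambda/b\le1/\Lambda$. By \eqref{eq:noise} and Minkowski's inequality, the third has root mean square at most $7\eta^2T\Lambda/(2Rb)\le7/(2\Lambda R)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:deep}}

Take $R$ and $\sigma$ from Lemma~\ref{lem:tolerant}, with $\zeta=\delta/n$. By Lemma~\ref{lem:geometry}, $\cE\le L^2$. Each jump of the anchor is longer than $R$, so $K\le L/R$. Also $K+1\le T\le n$. Theorem~\ref{thm:general} therefore bounds the number of bits by
\[C\,\frac{\E L^2}{R^2}\Big(\frac{R^2}{\sigma^2}+\log n\Big).\]
We have $\Lambda R^2=\kappa^2/(9G^2)$. If $\tau\ge1$, Lemma~\ref{lem:path} gives $\Lambda\E L^2\le C_G(\tau+\kappa^{-2})$. If $\tau<1$, the same bound holds because $L\le\eta T\sqrt\Lambda$, so that $\Lambda L^2\le\tau^2$. Thus $\E L^2/R^2\le C_G(\tau+\kappa^{-2})/\kappa^2$.

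Finally, $R^2/\sigma^2$ equals $2(\kappa+\log(n/\delta))$ in the flat case. It is at most $8m+4\log(Dn/\delta)$ in the case of Corollary~\ref{cor:deep}.\qed

\section{The Lower Bound}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\pi_\theta$ is $1$-flat, then $\pi_{\sqrt\Lambda\theta}$ is $\Lambda$-flat. GRPO with step $\eta$ on the second family is GRPO with step $\eta\Lambda$ on the first. So we may assume that $\Lambda=1$. Then $\tau=\eta T$, $\eta\le1$ and $\eta^2T\le b$.

\paragraph{The instance} Let $C_1$ be a universal constant, fixed below, and put
\[\ell=\lceil3000\log(GN)\rceil,\qquad M=\Big\lfloor\frac\tau{C_1\ell^2}\Big\rfloor,\qquad\gamma=(\ell+5)^{-1/2}.\]
If the constant $C$ in the theorem is large enough, then $N\ge2$, $\ell\ge3000$, $M\ge1$ and $M\ge\tau/(2C_1\ell^2)$.

The coordinates of $\theta$ are indexed by the pairs $(j,i)$ with $j\le M$ and $i\le\ell+5$, and $\theta_0=0$. The policy generates bit $(j,i)$ independently of all other bits, and it equals $1$ with probability $q_{ji}=1/(1+e^{-\gamma\theta_{ji}})$. A verifier is specified by secret bits $s_{ji}$. In block $j$, the first $\ell$ secret bits form the \emph{key} and the last five form the \emph{answer}. There are two kinds of prompts.
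\begin{itemize}
\item For $j\le M$ and $i\le\ell$, the \emph{hint} $(j,i)$ has probability $1/(20M\ell)$. The response is the single bit $(j,i)$. It is rewarded if it equals $s_{ji}$.
\item For $j\le M$, the \emph{lock} $j$ has probability $19/(20M)$. The response consists of all $\ell+5$ bits of block $j$. It \emph{opens} the lock if it agrees with the key in at least $3\ell/4$ places. It is rewarded if it opens the lock and its last five bits equal the answer.
\end{itemize}
Every score has squared norm at most $\gamma^2(\ell+5)=1$. Every Hessian is diagonal, with at most $\ell+5$ nonzero entries, each of size at most $\gamma^2/4$. So the family is $1$-flat.

\paragraph{On-policy GRPO succeeds} Flipping $s_{ji}$ amounts to changing the sign of $\theta_{ji}$, so we may take all secret bits to be $1$. Every reward is then a nondecreasing function of the generated bits. Hence every $p_x$ is nondecreasing in every coordinate of $\theta$. By Lemma~\ref{lem:potential}, for every prompt $x$,
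\begin{equation}\label{eq:monotone}
\partial_{ji}\Phi\ge0.4\,\rho_{\mathcal X}(x)\,\partial_{ji}p_x\ge0.
\end{equation}

Write $\theta_k=A_k+Z_k$, where $A_k=\eta\sum_{t<k}\nabla\Phi(\theta_t)$ and $Z_k=\eta\sum_{t<k}e_t$. By \eqref{eq:monotone}, each coordinate of $A_k$ starts at $0$ and never decreases. The martingale $Z_k$ has $\E\nor{Z_T}^2\le\eta^2T/b\le1$. By Doob's inequality, $\max_k\nor{Z_k}\le10$ with probability at least $0.99$. We work on this event. Since $\gamma<0.1$, the noise $Z_k$ changes no logit by more than $1$.

Call the coordinate $(j,i)$ \emph{learned} once $\gamma(A_k)_{ji}\ge8$. From then on its logit is at least $7$, so $q_{ji}\ge0.999$. Before then its logit lies in $[-1,9]$, so $q_{ji}(1-q_{ji})\ge10^{-4}$. At all times $q_{ji}\ge1/4$.

Consider a key coordinate that is not yet learned, and apply \eqref{eq:monotone} to its hint. Each step increases $\gamma(A_k)_{ji}$ by at least
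\[\eta\gamma\cdot\frac{0.4}{20M\ell}\cdot10^{-4}\gamma\ \ge\ \frac{c\,\eta}{M\ell^2}.\]
So all key coordinates are learned within $CM\ell^2/\eta$ steps. From then on, by Markov's inequality, a response to a lock opens it with probability at least $0.996$.

Now consider an answer coordinate that is not yet learned, and apply \eqref{eq:monotone} to its lock. Each further step increases $\gamma(A_k)_{ji}$ by at least
\[\eta\gamma\cdot0.4\cdot\frac{19}{20M}\cdot0.996\cdot4^{-4}\cdot10^{-4}\gamma\ \ge\ \frac{c\,\eta}{M\ell}.\]
So all coordinates are learned within $C_1M\ell^2/\eta$ steps, for a universal constant $C_1$. This fixes $C_1$, and the choice of $M$ makes the number of steps at most $T$. At step $T$, every prompt has success probability at least $1-0.004-0.005>0.99$. Hence $\E J(\pi_{\theta_T})\ge0.99^2>0.98$.

\paragraph{Few bits open few locks} If the constant $c$ in the theorem is small enough, then $B\le M\ell/1000$ and $B\le N$. Draw the secret bits uniformly, and fix all the randomness of the protocol.

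There are at most $4^B$ sequences of nonempty binary messages with total length at most $B$. Each sequence determines at most $B+1$ streams, and the trainer can read only the first $N$ groups of each. So each message sequence comes with a list of at most $(B+1)NG\le(GN)^2$ responses. This list does not depend on the secret bits, and it contains every response that the trainer reads when it sends that sequence.

By Hoeffding's inequality, a fixed response opens its lock with probability at most $e^{-\ell/8}$. A fixed list therefore opens lock $j$ with probability at most $(GN)^2e^{-\ell/8}\le e^{-\ell/16}$. These events are independent over $j$, because they depend on different keys. Take a union bound over message sequences and sets of locks. The probability that the trainer reads opening responses for at least $M/20$ locks is at most
\[4^B\,2^Me^{-M\ell/320}\le\exp\big(M\log2-0.0017\,M\ell\big)\le e^{-4M}<0.05.\]
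Hence the expected fraction of locks that are opened is at most $0.1$.

\paragraph{An unopened lock must be guessed} Fix $j$. Consider a second run of the protocol, with the same randomness, in which the verifier returns $0$ on every response to lock $j$. The output of this run does not depend on the answer of block $j$. On average over that answer, it therefore succeeds on lock $j$ with probability at most $1/32$. If the true run never reads a response that opens lock $j$, the two runs coincide.

Adding the contributions of the hints, the opened locks and the unopened locks gives
\[\E J(\hat\pi)\le\frac1{20}+0.1+\frac1{32}<0.2.\]
This holds on average over the secret bits and the randomness of the protocol. It therefore holds for at least one verifier.\qed

\subsection{Proof of Corollary~\ref{cor:tight}}

Since $\tau\le\sqrt n\le N$, the lower bound follows from Theorem~\ref{thm:lower}.

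For the upper bound, take $\delta=0.01$ and $\kappa=\log(N/(100n))$. If $C$ is large enough, then $n\ge\tau^2\ge10^4$. Together with $N\ge n^2$, this gives $\kappa\ge\frac14\log N\ge1$. Also $\kappa+\log(n/\delta)=\log N$. So Theorem~\ref{thm:upper} gives $\bar B\le C_G\tau/\log N$ and $\bar N=N/100$.

Stop Algorithm~\ref{alg:main}, and output $\pi_{\theta_0}$, if it is about to exceed $100\bar B$ bits or $N$ groups. The result is a $(100\bar B,N)$-protocol. By Markov's inequality, it outputs the on-policy $\pi_{\theta_T}$ with probability at least $0.97$. It therefore loses at most $0.03$ in expected reward.\qed

\end{document}
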